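\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\F}{\mathcal{F}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Oracle inequalities for sparse additive models via a single cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the oracle inequality of Haris, Shojaie and Simon for sparse additive regression under a polynomial entropy condition. Its proof relies on a maximal inequality from empirical process theory, which is obtained by chaining. We give a short proof that imports no such result. One cover and one application of the Cauchy--Schwarz inequality show that the best constant $M$ in an exponential moment bound satisfies $M\le a+\theta M$, where $\theta<1$ exactly when the smoothness exceeds $1/2$. Markov's inequality and the triangle inequality then give the theorem with its original constants, for sub-Gaussian noise and a general semi-norm penalty. We also deduce the slow rate, the fast rate under compatibility, and the rate of the univariate hierarchical estimator.
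\end{abstract}

\section{Introduction and motivation}

Consider fixed covariates $x_1,\ldots,x_n\in\mathbb{R}^p$ and responses $y_i=c^0+f^0(x_i)+\e_i$ $(i=1,\ldots,n)$, where $c^0=E(\bar y)$ and $f^0$ need not be additive. The errors are independent, have mean zero, and satisfy
\begin{equation}\label{eq:subg}
L^2\big\{E\exp(\e_i^2/L^2)-1\big\}\le\sigma_0^2\qquad(i=1,\ldots,n).
\end{equation}
For $u,v\in\mathbb{R}^n$, write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. In these expressions a function stands for its vector of values at the design points, and a component $f_j$ is evaluated at $x_{1j},\ldots,x_{nj}$.

\citet{haris2016} estimate $f^0$ by a sum of univariate functions, penalizing the empirical norm and a semi-norm of each. Their main theorem, Theorem~4, is an oracle inequality for penalties whose unit ball has $\delta$-entropy of order $\delta^{-1/m}$, with $m>1/2$. With $s$ active components and
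\[
r_n=\max\big\{n^{-m/(2m+1)},\,(n^{-1}\log p)^{1/2}\big\},
\]
it gives the rate $sr_n$ without conditions on the dependence between covariates, and the minimax rate $sr_n^2$ under a compatibility condition.

The difficulty lies in bounding the correlation between the noise and every candidate component. \citet{haris2016} take this bound from Corollary~8.3 of \citet{geer2000}, a chaining inequality. In this manuscript, we replace that inequality by a two-paragraph argument, the proof of Lemma~\ref{lem:moment}. The complete proof of the theorem, starting from \eqref{eq:subg} and the definition of entropy, occupies Appendices~\ref{app:initial} and~\ref{app:active}.

\section{Methodology}

\subsection{The sparse additive estimator}

Let $\Om$ be a semi-norm on a vector space of univariate functions, and let $\F$ be a class in that space. The estimator is $\wh f=\sum_j\wh f_j$, where
\begin{equation}\label{eq:est}
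(\wh f_1,\ldots,\wh f_p)\in\underset{f_j\in\F_j}{\arg\min}\ \frac12\Big\|y-\bar y-\sum_{j=1}^pf_j\Big\|_n^2+\sum_{j=1}^p\big\{\lambda\|f_j\|_n+\lambda^2\Om(f_j)\big\}.
\end{equation}
The sets $\F_j\subseteq\F$ are arbitrary. They may equal $\F$, or may impose centring or a bound on $\|f_j\|_n$. As in Appendix~E of \citet{haris2016}, prediction error is measured with the intercept removed.

\subsection{Motivation for using a single cover}

Put $\xi=\e-\bar\e$, so that $y-\bar y=f^0+\xi$. A uniform bound on the noise cannot be avoided. Indeed, if $p=1$, $f^0=0$ and $\F_1$ is a vector space, the oracle inequality says that zero solves \eqref{eq:est}. This is equivalent to $\langle\xi,f\rangle_n\le\lambda\|f\|_n+\lambda^2\Om(f)$ for all $f\in\F_1$.

To bound the noise over a small ball, move each point to the nearest centre of a cover. The finitely many centres are easy to handle. The remainder is again the supremum of the noise over a small ball, so it is another instance of the quantity being bounded. We therefore define the best constant over all radii and all centres, and use that unknown constant to bound the remainder. It returns with a coefficient less than one, and we solve for it. Since we work with exponential moments, the tail bound needed for $p$ components comes from the same calculation.

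\subsection{Relationship to existing proofs}

The closest proof is that of \citet{haris2016}; see Table~\ref{tab:compare}. Our deterministic steps are the usual lasso manipulations and follow theirs. Penalties combining sparsity and smoothness were studied earlier by \citet{meier2009} and \citet{koltchinskii2010}. \citet{tan2017} treat more general models, including random designs, using maximal inequalities based on an entropy integral, and \citet{haris2019} treat general losses. \citet{liu2025} obtains localized bounds without slicing, by a lifting argument that itself invokes Dudley's inequality.

The ingredients of Lemma~\ref{lem:moment} have precedents. Splitting an increment at a point of a cover is the basic step of Kolmogorov's chaining \citep{dudley1967}, and iterating our inequality would produce a form of chaining. H\"older's inequality is applied to exponential moments along chains by \citet{buldygin2000}, and exponential moments of Gaussian suprema are related to covering numbers by \citet{mourtada2023}. Bounding a quantity by a fraction of itself is familiar from the net bound for operator norms \citep[Section~4.4]{vershynin2018}. It also underlies the contraction principle of \citet{vanhandel2016}, which acts on whole sequences of partitions. Up to constants, the conclusion of Lemma~\ref{lem:moment} is classical. Our contribution is the normalization under which its proof closes in one step; we are not aware of an earlier proof in this form.

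\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\small
\begin{tabular}{p{30mm}p{60mm}p{52mm}}
 & \citet{haris2016} & This manuscript\\[3pt]
Supremum of the noise & Cited inequality, proved with a sequence of covers, a telescoping sum and a deviation level for each scale & One cover and the Cauchy--Schwarz inequality\\[3pt]
Use of entropy & Entropy integral of a class depending on $\lambda$ & Cardinality of that cover\\[3pt]
Sample mean $\bar\e$ & Separate lemma and exceptional event & Included in $\xi$
\end{tabular}
\end{table}

\section{Theoretical results}

\subsection{Summary of theoretical contributions}

Section~\ref{sec:noise} gives the exponential moment bound and its consequence for the noise. Section~\ref{sec:additive} recovers Theorem~4 and Propositions~3 and~4 of \citet{haris2016}. Section~\ref{sec:hier}, which is not needed for the main theorem, specializes to their hierarchical penalty. None of the proofs uses a result from the works cited. We do not revisit minimax lower bounds or the non-additive multivariate estimator.

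\subsection{Entropy-based bounds for the noise}\label{sec:noise}

A $\delta$-cover of $U\subseteq\mathbb{R}^n$ is a subset of $U$ that comes within $\|\cdot\|_n$-distance $\delta$ of each point of $U$. Let $H(\delta,U)$ be the logarithm of the least size of such a cover. Throughout,
\[
m>1/2,\qquad b=2^{2/(2m+1)},\qquad\text{so that}\quad b^{m+1/2}=2,\quad 1<b<2.
\]

\begin{lemma}[An exponential moment]\label{lem:moment}
Let $X$ be a random linear function on $\mathbb{R}^n$ with $E\exp X(u)\le\exp(\|u\|_n^2/2)$ for all $u$. Let $U\subseteq\mathbb{R}^n$ satisfy $H(\delta,U)\le A\delta^{-1/m}$ for $0<\delta\le1$. For $v\in U$ and real $q\ge1$, define
\[
Z_q(v)=q^{m+1/2}\sup\big\{X(u-v):u\in U,\ \|u-v\|_n\le q^{-m}\big\}.
\]
Then $E\exp Z_q(v)\le\exp(Cq)$, where $C=(4A+8)/(2-b)$.
\end{lemma}

We apply the lemma under the following condition.

\begin{definition}[Entropy condition]\label{def:entropy}
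The entropy condition holds if, when functions are evaluated on any one of the $p$ covariates, $H(\delta,T)\le A_0\delta^{-1/m}$ for $0<\delta\le1$, where either

(a) $\F$ is closed under multiplication by non-negative scalars and $T=\{f\in\F:\Om(f)\le1\}$; or

(b) $\F$ is a vector space and $T=\{f\in\F:\Om(f)\le1,\ \|f\|_n\le1\}$.
\end{definition}

Version (a) is the condition of \citet{haris2016}. Version (b) covers the case in which it is imposed only on a bounded class, as is needed when $\Om$ has a null space; a bound $\|f\|_n\le R$ in place of $\|f\|_n\le1$ changes only $A_0$. In both versions $\F$ and $\Om$ may vary with the covariate.

Closure under scaling is not written in the original statement, but the original proof uses it, and also takes differences within $\F$. Some such assumption is necessary. For example, take $p=1$, distinct design points, $f^0=0$, standard normal errors, $\Om=2\|\cdot\|_n$ and $\F=\{0\}\cup\{f:\|f\|_n=1\}$. Then $\{f\in\F:\Om(f)\le1\}=\{0\}$ has zero entropy. As $n\to\infty$ and $\lambda\to0$, the criterion \eqref{eq:est} tends in probability to $1/2$ at zero and to $0$ at $\xi/\|\xi\|_n$. Thus $\|\wh f\|_n=1$ with probability tending to one, whereas the oracle inequality would force $\|\wh f\|_n=0$.

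Set
\[
\sigma^2=L^2+\sigma_0^2,\qquad \kappa=\max(1,\sigma)\Big(2+\frac{32A_0+8}{2-b}\Big).
\]

\begin{lemma}[Bounding the noise]\label{lem:noise}
Assume \eqref{eq:subg} and the entropy condition. Fix a covariate and $q\ge1$. With probability at least $1-\exp(-2q)$, all $f,g\in\F$ satisfy
\[
\langle\xi,f-g\rangle_n\le\kappa(q/n)^{1/2}\big[\|f-g\|_n+q^{-m}\{\Om(f)+\Om(g)\}\big].
\]
The same statement holds with $\e$ in place of $\xi$.
\end{lemma}

\subsection{Results for sparse additive models}\label{sec:additive}

For an approximation $f^*=\sum_jf_j^*$ with $f_j^*\in\F_j$, write
\[
S=\{j:f_j^*\ne0\},\qquad s=|S|,\qquad W=\sum_{j\in S}\Om(f_j^*),\qquad\Delta_j=\wh f_j-f_j^*.
\]

\begin{theorem}[Theorem 4 of \citealp{haris2016}]\label{thm:main}
Assume \eqref{eq:subg} and the entropy condition, and let $\rho\ge\kappa r_n$. With probability at least $1-\exp(-n\rho^2/\kappa^2)$, for every $\lambda\ge2\rho$, every solution of \eqref{eq:est} and every $f^*$,
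\begin{equation}\label{eq:oracle}
\|\wh f-f^0\|_n^2+\lambda\sum_{j\notin S}\|\Delta_j\|_n+\frac{3\lambda^2}{2}\sum_{j=1}^p\Om(\Delta_j)\le3\lambda\sum_{j\in S}\|\Delta_j\|_n+4\lambda^2W+\|f^*-f^0\|_n^2.
\end{equation}
If moreover $\|f\|_n\le R$ on each $\F_j$, then on the same event
\begin{equation}\label{eq:slow}
\|\wh f-f^0\|_n^2\le6\lambda Rs+4\lambda^2W+\|f^*-f^0\|_n^2.
\end{equation}
\end{theorem}

The original statement takes $\lambda\ge4\rho$ and sums $\Om(\Delta_j)$ only over $S$, so \eqref{eq:oracle} contains it. Its failure probability is $2\exp(-c_1n\rho^2)+c_2\exp(-c_3n\rho^2)$, with $c_3\ge c_2^{-2}$. Here the first term is absent, and one may take $c_2=\kappa$ and $c_3=\kappa^{-2}$.

Inequality \eqref{eq:slow} is the slow-rate bound with which the original proof ends. To write it as a rate, one takes $\lambda$ of order $r_n$ and $r_n$ bounded, as is done tacitly there. For instance, if $\lambda=4\kappa r_n$ and $\log p\le n$, the first two terms on the right sum to at most $(24\kappa R+64\kappa^2W/s)\,sr_n$.

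For fast rates we use the same condition as \citet{haris2016}.

\begin{definition}[Compatibility condition]
The set $S$ is compatible with constant $\phi>0$ if $\sum_{j\in S}\|g_j\|_n\le s^{1/2}\|\sum_jg_j\|_n/\phi$ for all $g_1,\ldots,g_p$ in the linear span of $\F$ such that $\sum_{j\notin S}\|g_j\|_n\le4\sum_{j\in S}\|g_j\|_n$.
\end{definition}

\begin{proposition}\label{prop:fast}
Under the conditions and on the event of Theorem~\ref{thm:main}, if $S$ is compatible with constant $\phi$, then
\[
\tfrac12\|\wh f-f^0\|_n^2\le\lambda^2\big(7s/\phi^2+4W\big)+2\|f^*-f^0\|_n^2.
\]
\end{proposition}

For $\lambda$ of order $r_n$ this is the rate $sr_n^2$. When $p=1$, compatibility holds with $\phi=1$ and the rate is $n^{-2m/(2m+1)}$.

\subsection{Specializing to the hierarchical penalty}\label{sec:hier}

Let $\psi_1,\psi_2,\ldots$ be linearly independent functions, let $K\le n$, and let $\F$ consist of the functions $f=\sum_{k=1}^K\beta_k\psi_k$. The penalty of \citet{haris2016} is
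\begin{equation}\label{eq:hier}
\Om(f)=\sum_{k=1}^Kw_k\Big\|\sum_{l=k}^K\beta_l\psi_l\Big\|_n,\qquad w_k=k^m-(k-1)^m.
\end{equation}
Like them, we compare its unit ball with an ellipsoid. The classical volume argument then gives the next lemma.

\begin{lemma}\label{lem:hier}
For any design, the penalty \eqref{eq:hier} satisfies Definition~\ref{def:entropy}(a) with $A_0=32(m+1)$.
\end{lemma}

Theorem~\ref{thm:main} and Proposition~\ref{prop:fast} therefore apply to the sparse additive hierarchical estimator. The univariate estimator has no sparsity penalty, and its rate follows directly from Lemma~\ref{lem:noise}.

\begin{proposition}\label{prop:uni}
Let $p=1$ and $y_i=f^0(x_i)+\e_i$, with errors as in \eqref{eq:subg}. Suppose that $f^0=\sum_{k\ge1}\beta_k^0\psi_k$, where $\sum_{k\ge1}w_k\|\beta^0_{k:\infty}\|_2\le M_0$ and $\sup_k\|\psi_k\|_\infty\le\psi_{\max}$. Let $\Lambda$ be the largest eigenvalue of $(\langle\psi_k,\psi_l\rangle_n)_{k,l\le K}$. Let $\wh f$ minimize $\|y-f\|_n^2/2+\lambda^2\Om(f)$ over $\F$, where $\lambda=cn^{-m/(2m+1)}$ and $c>0$. For any $\tau\ge1$ with $\kappa\tau^{1/2-m}\le c^2$, with probability at least $1-\exp\{-2\tau n^{1/(2m+1)}\}$,
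\[
\|\wh f-f^0\|_n^2\le\frac{4\psi_{\max}^2M_0^2}{2m-1}K^{-(2m-1)}+\big(6\kappa^2\tau+8c^2\Lambda^{1/2}M_0\big)n^{-2m/(2m+1)}.
\]
\end{proposition}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Initial results}\label{app:initial}

Suprema over subsets of $\mathbb{R}^n$ below are measurable, since they can be taken over countable dense subsets.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Define
\[
M=\sup_{q\ge1,\ v\in U}\ q^{-1}\log E\exp Z_q(v).
\]
This is finite. Indeed, the vectors $q^{m+1/2}(u-v)$ in the definition of $Z_q(v)$ lie in the cube $[-(nq)^{1/2},(nq)^{1/2}]^n$, on which $X$ is largest at one of the $2^n$ vertices. Hence $E\exp Z_q(v)\le2^n\exp(nq/2)$ and $M\le2n$.

Fix $q$ and $v$. Take a $(bq)^{-m}$-cover of $U$ with at most $\exp(Abq)$ centres, and keep the centres $w$ with $\|w-v\|_n\le2q^{-m}$. Each $u$ in the definition of $Z_q(v)$ is within $(bq)^{-m}$ of a centre that was kept. Writing $u-v=(w-v)+(u-w)$ and using $b^{m+1/2}=2$, we obtain
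\[
\exp Z_q(v)\le\sum_w\exp\big\{q^{m+1/2}X(w-v)\big\}\exp\big\{Z_{bq}(w)/2\big\}.
\]
By the Cauchy--Schwarz inequality, each term has expectation at most
\[
\big[E\exp\{2q^{m+1/2}X(w-v)\}\big]^{1/2}\big\{E\exp Z_{bq}(w)\big\}^{1/2}\le\exp(4q)\exp(Mbq/2).
\]
Summing over $w$, taking logarithms, dividing by $q$ and taking the supremum gives
\[
M\le Ab+4+(b/2)M.
\]
Since $b<2$ and $M$ is finite, $M\le(4A+8)/(2-b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We first recall why \eqref{eq:subg} bounds the moment generating function. Use $e^x\le1+x+x^2e^{|x|}/2$, then $|t\e_i|\le t^2L^2/2+\e_i^2/(2L^2)$, and then $ze^{z/2}\le e^z-1$ at $z=\e_i^2/L^2$. These give
\[
E\exp(t\e_i)\le1+(t^2\sigma_0^2/2)\exp(t^2L^2/2)\le\exp(t^2\sigma^2/2).
\]
Now $\langle\xi,u\rangle_n=\langle\e,u-\bar u\rangle_n$ and $\|u-\bar u\|_n\le\|u\|_n$. By independence, $X(u)=n^{1/2}\langle\xi,u\rangle_n/\sigma$ satisfies the hypothesis of Lemma~\ref{lem:moment}, as does its analogue with $\e$.

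Let $U=T-T$, which contains zero. The differences of the points of a $\delta/2$-cover of $T$ form a $\delta$-cover of $U$, so Lemma~\ref{lem:moment} applies with $A=8A_0$. By Markov's inequality, $Z_q(0)\le(C+2)q$ with probability at least $1-\exp(-2q)$.

On this event, take $f,g\in\F$ and put $t=q^m\|f-g\|_n+\Om(f)+\Om(g)$. If $t=0$ there is nothing to prove. Otherwise $u=(f-g)/t$ satisfies $\|u\|_n\le q^{-m}$. It lies in $U$, because $f/t,g/t\in T$ under (a), and $u,0\in T$ under (b). Therefore
\[
\langle\xi,f-g\rangle_n=\sigma n^{-1/2}tX(u)\le\sigma(C+2)(q/n)^{1/2}q^{-m}t.
\]
Since $\sigma(C+2)\le\kappa$, the lemma follows.
\end{proof}

\subsection{Using the active set}\label{app:active}

Take $q=n\rho^2/\kappa^2$. Then $q\ge\max\{n^{1/(2m+1)},\log p\}$, so $q^{-m}\le r_n\le\rho$ and $p\exp(-2q)\le\exp(-q)$. Apply Lemma~\ref{lem:noise} to each covariate. Since $\rho\le\lambda/2$, with probability at least $1-\exp(-q)$,
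\begin{equation}\label{eq:event}
2\langle\xi,\Delta_j\rangle_n\le\lambda\|\Delta_j\|_n+\frac{\lambda^2}{2}\big\{\Om(\wh f_j)+\Om(f_j^*)\big\}\qquad(j=1,\ldots,p),
\end{equation}
on an event that does not depend on $\lambda$ or $f^*$.

The criterion \eqref{eq:est} is no larger at $\wh f$ than at $f^*$. Expanding the squares, with $y-\bar y=f^0+\xi$, gives $\|\wh f-f^0\|_n^2\le\|f^*-f^0\|_n^2+\sum_jG_j$, where
\[
G_j=2\langle\xi,\Delta_j\rangle_n+2\lambda\big(\|f_j^*\|_n-\|\wh f_j\|_n\big)+2\lambda^2\big\{\Om(f_j^*)-\Om(\wh f_j)\big\}.
\]
By \eqref{eq:event} and $\Om(\Delta_j)\le\Om(\wh f_j)+\Om(f_j^*)$,
\[
G_j+\frac{3\lambda^2}{2}\Om(\Delta_j)\le\lambda\|\Delta_j\|_n+2\lambda\big(\|f_j^*\|_n-\|\wh f_j\|_n\big)+4\lambda^2\Om(f_j^*).
\]
The right side equals $-\lambda\|\Delta_j\|_n$ for $j\notin S$, and is at most $3\lambda\|\Delta_j\|_n+4\lambda^2\Om(f_j^*)$ for $j\in S$. Summing over $j$ gives \eqref{eq:oracle}. For bounded classes, $\|\Delta_j\|_n\le2R$ gives \eqref{eq:slow}. This proves Theorem~\ref{thm:main}.\qed

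\subsection{Using the compatibility condition}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Write $D=\|\wh f-f^0\|_n$ and $B=\|f^*-f^0\|_n$. If $3\sum_{j\in S}\|\Delta_j\|_n-\sum_{j\notin S}\|\Delta_j\|_n$ is positive, then compatibility applies to $(\Delta_j)$ and bounds this quantity by $3s^{1/2}(D+B)/\phi$. Otherwise the same bound is trivial. With $z=3\lambda s^{1/2}/\phi$, inequality \eqref{eq:oracle} thus gives
\begin{equation}\label{eq:quad}
D^2\le B^2+z(D+B)+4\lambda^2W\le D^2/2+2B^2+3z^2/4+4\lambda^2W,
\end{equation}
where we used $zD\le(D^2+z^2)/2$ and $zB\le B^2+z^2/4$. Finally, $3z^2/4\le7\lambda^2s/\phi^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:hier}}

For a sequence $\theta$, let $\theta_{k:\infty}$ be the sequence with its first $k-1$ entries set to zero. Since $w_1+\cdots+w_k=k^m$, the triangle inequality gives
\begin{equation}\label{eq:ellipsoid}
\Big(\sum_kk^{2m}\theta_k^2\Big)^{1/2}=\Big\|\sum_kw_k\theta_{k:\infty}\Big\|_2\le\sum_kw_k\|\theta_{k:\infty}\|_2.
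\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
Choose a basis $e_1,\ldots,e_n$ of $\mathbb{R}^n$, orthonormal for $\langle\cdot,\cdot\rangle_n$, such that the vector of values of $\psi_k$ lies in the span of $e_1,\ldots,e_k$ for each $k\le K$. Let $\theta$ be the coordinates of $f\in\F$, padded with zeros. The functions $\psi_1,\ldots,\psi_{k-1}$ do not contribute to $\theta_{k:\infty}$, so $\|\theta_{k:\infty}\|_2\le\|\sum_{l=k}^K\beta_l\psi_l\|_n$. By \eqref{eq:ellipsoid}, $\sum_kk^{2m}\theta_k^2\le1$ on $T$.

Consider $N$ points of $T$ at pairwise distances greater than $\delta$. Put $d=\lceil(4/\delta)^{1/m}\rceil$ and $\eta=d^{-m}\le\delta/4$. Keeping only the first $d$ coordinates moves each point by at most $\eta$, so the balls of radius $\eta$ in $\mathbb{R}^d$ about the truncated points are disjoint. The ellipsoid $\mathcal{E}=\{\theta\in\mathbb{R}^d:\sum_kk^{2m}\theta_k^2\le1\}$ contains these points and the ball of radius $\eta$ about zero, so the $N$ balls lie in $2\mathcal{E}$. Comparing volumes,
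\[
N\le2^d(d^d/d!)^m\le(2e^m)^d.
\]
A maximal such set is a $\delta$-cover. Hence $H(\delta,T)\le(m+1)d\le32(m+1)\delta^{-1/m}$ for $\delta\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uni}]
Let $f^*=\sum_{k\le K}\beta_k^0\psi_k$, and define $D$ and $B$ as above. Then $W=\Om(f^*)\le\Lambda^{1/2}M_0$. By the Cauchy--Schwarz inequality and \eqref{eq:ellipsoid},
\[
B^2\le\psi_{\max}^2\Big(\sum_{k>K}|\beta_k^0|\Big)^2\le\psi_{\max}^2M_0^2\sum_{k>K}k^{-2m}\le\frac{\psi_{\max}^2M_0^2}{2m-1}K^{-(2m-1)}.
\]
Apply Lemma~\ref{lem:noise} to $\e$ with $q=\tau n^{1/(2m+1)}$, and put $z=2\kappa(q/n)^{1/2}$. By the choice of $\tau$,
\[
2\langle\e,\wh f-f^*\rangle_n\le z(D+B)+2\lambda^2\{\Om(\wh f)+W\}.
\]
Minimality of $\wh f$ gives $D^2\le B^2+2\langle\e,\wh f-f^*\rangle_n+2\lambda^2\{W-\Om(\wh f)\}$. Thus \eqref{eq:quad} holds with this $z$, and $D^2\le4B^2+3z^2/2+8\lambda^2W$. Substituting the bounds on $B$ and $W$ completes the proof.
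\end{proof}

\end{document}
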